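# EXACT CONDITIONS FOR THE CONSISTENCY OF BARRON ESTIMATES IN REDUCED φ-DIVERGENCES

Claude

*Autonomous unpublished manuscript*

The Barron estimate is built from $n$ independent observations and a partition into $m_n$ cells with true probabilities $p_{nj}$. We study its Csiszár $\phi$-divergence error, reduced to the partition, when $m_n/n\to0$. The error tends to zero in probability for every convex $\phi$ if and only if the numbers $np_{nj}$ eventually stay away from zero and $\sum_j\exp(-\theta np_{nj})$ is bounded for some $\theta<1$. For a single $\phi$ satisfying two growth conditions, which cannot be weakened, consistency in probability and in expectation are both equivalent to the vanishing of an explicit sum over the smallest cells. Under doubling conditions, so is almost sure consistency. If $\phi$ is doubling and quadratic near 1, and $m_n/n$ is small, we also find the order of the expected error at every distribution. In this case we prove upper and lower tail bounds which agree up to factors arbitrarily close to 1 and a multiple of the expected error.

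*Keywords:* Barron estimate, Laplace estimator, Csiszár divergence, necessary and sufficient conditions, strong consistency, large deviations

*AMS Classification:* 62B10, 62G07, 62G20, 60F10

## 1 Introduction, basic notions and auxiliary results

Let $X_1,\dots,X_n$ be independent observations with law $P$ on $(\mathcal X,\mathcal A)$, and let $Q\gg P$ be a given probability measure. Divide $\mathcal X$ into $m=m_n\ge2$ cells of $Q$-measure $1/m$. Denote by $p_j=p_{nj}$ the $P$-measure of the $j$-th cell and by $Y_j$ the number of observations in it. The *Barron estimate* mixes the $Q$-shaped histogram with $Q$, giving $Q$ the weight $\varepsilon$. Its cell probabilities are

$$\tilde p_j=\frac{Y_j+1}{N},\qquad N=n+m,\qquad \varepsilon=\frac mN .\tag{1}$$

On the cells it is therefore Laplace's add-one estimator. Only the vectors $\boldsymbol p=\boldsymbol p_n=(p_{nj})$ enter what follows, and we allow them to be arbitrary.

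Let $\Phi$ be the class of all convex $\phi:(0,\infty)\to[0,\infty)$ with $\phi(1)=0$. Nonnegativity costs nothing, since subtracting a supporting line at 1 leaves the divergence unchanged. The error criterion is the *reduced $\phi$-divergence*

$$D_n=D_\phi(\tilde{\boldsymbol p},\boldsymbol p)=\sum_{j=1}^m p_j\,\phi(\tilde p_j/p_j).\tag{2}$$

Here $0\,\phi(s/0)=s\,\phi(\infty)/\infty$, where $\phi(\infty)/\infty=\lim_{t\to\infty}\phi(t)/t$. We consider convergence of $D_n$ to zero in probability, in expectation and *completely*. The last means that $\sum_n\mathsf P(D_n>\delta)<\infty$ for all $\delta>0$, and it implies almost sure convergence.

Put $\mu_j=np_j$, $\lambda_j=Np_j$ and $w_j(y)=p_j\phi((y+1)/\lambda_j)$ for $y\ge0$, so that $D_n=\sum_jw_j(Y_j)$. Let $b_j=w_j(0)$ if $\lambda_j\le1$ and $b_j=0$ otherwise, and define

$$B_n=\sum_jb_j=\sum_{j:\,Np_j\le1}p_j\,\phi\Big(\frac1{Np_j}\Big).\tag{3}$$

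Every $\phi\in\Phi$ is nonincreasing on $(0,1]$ and nondecreasing on $[1,\infty)$. Hence, for every sample,

$$D_n\ge B_n.\tag{4}$$

A cell with $p_j=0$ is almost surely empty and contributes the constant $b_j$. For such a cell only $y=0$ is considered, and the cellwise upper bounds below are trivial.

We use the two functions

$$h(y,\mu)=y\ln\frac y\mu-y+\mu,\qquad \ell(y,\mu)=\frac{(y-\mu)^2}{y+\mu},$$

with value 0 at $(0,0)$. They are convex and homogeneous of degree one, hence subadditive. They satisfy the elementary inequalities

$$\frac{\ell(y,\mu)}2\le\frac{(y-\mu)^2}{2\max(y,\mu)}\le h(y,\mu)\le\frac{(y-\mu)^2}{\mu}.\tag{5}$$

The information divergence of a probability vector $\boldsymbol r$ from $\boldsymbol p$ satisfies $nI(\boldsymbol r,\boldsymbol p)=\sum_jh(nr_j,\mu_j)$. We write $\xi_j=h(Y_j,\mu_j)$.

Four known facts are needed. The first is the Chernoff bound

$$\mathsf P(Y_j\ge y)\le e^{-h(y,\mu_j)}\ \ (y\ge\mu_j),\qquad \mathsf P(Y_j\le y)\le e^{-h(y,\mu_j)}\ \ (0\le y\le\mu_j).\tag{6}$$

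Second, Agrawal (2020) proved that the empirical distribution $\hat{\boldsymbol p}$ of $n$ observations on $k$ cells satisfies $\mathsf E\exp\{\theta nI(\hat{\boldsymbol p},\boldsymbol p)\}\le(1-\theta)^{-(k-1)}$ for $0\le\theta<1$. Merging the cells outside a set $J\subset\{1,\dots,m\}$ into one, we obtain

$$\mathsf E\exp\Big\{\theta\sum_{j\in J}\xi_j\Big\}\le(1-\theta)^{-|J|}.\tag{7}$$

Third, multinomial counts are negatively dependent (Mallows (1968), Joag-Dev and Proschan (1983)). For all real $y_j$,

$$\mathsf P(Y_j\le y_j\text{ for all }j)\le\prod_j\mathsf P(Y_j\le y_j),\tag{8}$$

and the same holds for the events $\{Y_j\ge y_j\}$.

Fourth, let $V_n=\sum_j|\tilde p_j-p_j|$ and $m\le n$. The Schwarz inequality and the bounded differences inequality of McDiarmid (1989) give

$$\mathsf EV_n\le\sqrt{m/n}+2\varepsilon\le3\sqrt{m/n},\qquad \mathsf P(V_n>\mathsf EV_n+\delta)\le e^{-n\delta^2/2}.\tag{9}$$

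Thus $V_n\to0$ completely if $m_n/n\to0$.

The estimate was introduced by Barron (1988). Barron et al. (1992) proved its consistency in total variation and information divergence, and Györfi et al. (1998) treated the $\chi^2$-divergence. Berlinet et al. (1998) treated functions with $t\phi(1/t)+\phi(t)=O(t^2)$.

Our starting point is the paper of Hobza, which deals with the reduced divergence (2). It assumes that $\phi$ has a positive Lipschitz second derivative near 1, that $m_n\to\infty$, and that for some $\beta\ge1$

$$\liminf_n m_n^\beta\min_jp_{nj}>0,\qquad m_n^{1+\beta}=o(n).\tag{10}$$

Its Theorem 1 states that $D_n\to0$ in probability. Its Theorem 2 states that $\mathsf ED_n\to0$ if $\mathsf ED_n^2$ is eventually bounded. This boundedness is verified there when $\phi(t)+\phi(1/t)$ grows at most polynomially.

Other work concerns particular divergences or probabilities bounded from below. Harremoës and Vajda (2010) studied unsmoothed power divergence statistics with reference probabilities at least a constant times $1/m$. Kamath et al. (2015) found asymptotic minimax risks for smooth divergences and probabilities bounded away from zero. Mirakhmedov (2020) gave large deviation asymptotics for sums of functions of multinomial counts.

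The closest results for the estimator (1) are recent. Mourtada (2025) bounded $I(\boldsymbol p,\tilde{\boldsymbol p})$ by $C(m+L\ln L)/n$, and Louati (2025) bounded $\chi^2(\boldsymbol p,\tilde{\boldsymbol p})$ by $C(m+L^2)/n$. Both bounds hold with probability at least $1-4e^{-L}$ for $2<L<n/6$. They have the optimal worst-case order, with large constants $C$. Shang (2026) found the order of $\mathsf EI(\boldsymbol p,\tilde{\boldsymbol p})$ at every $\boldsymbol p$, for all add-constant estimators.

Theorems 1 and 2 below replace (10) by necessary and sufficient conditions and drop the smoothness of $\phi$. Theorem 3 describes the mean and the tails of the error at every $\boldsymbol p$, for small $m/n$ and a class of $\phi$ containing all power divergences. In this range it yields the best constant in the deviation terms of Mourtada and Louati. All results concern the reduced divergence. The approximation error of the partition is not studied.

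## 2 Main results

Theorem 1 needs no assumption on $\phi\in\Phi$. The other results use the following conditions, in which $t\to\infty$.

**φ-assumptions**

- **(G)** $\phi(1/t)=O(e^{\theta t})$ for some $\theta\in(0,1)$, and $\phi(2t)=O(t\,\phi(t))$.
- **(D)** $\phi(1/(2t))=O(\phi(1/t))$ and $\phi(2t)=O(\phi(t))$.
- **(R)** Condition (D) holds, and $\phi(s)/(s-1)^2$ lies between two positive constants for $s\ne1$ near 1.

Clearly (R) implies (D), and (D) implies (G). All power divergences satisfy (R), including both information divergences, both $\chi^2$-divergences and the squared Hellinger distance. Total variation, the $\chi^a$-divergences and the Matusita distances satisfy (D).

Put

$$S_n(\theta)=\sum_{j=1}^{m_n}e^{-\theta np_{nj}}.$$

**Theorem 1** *Let $m_n/n\to0$.*

*(i) $D_n\to0$ in probability for every $\phi\in\Phi$ if and only if*

$$\liminf_n\,n\min_jp_{nj}>0\quad\text{and}\quad\limsup_nS_n(\theta)<\infty\ \text{ for some }\theta\in(0,1).\tag{11}$$

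*(ii) $D_n\to0$ completely for every $\phi\in\Phi$ if and only if $\sum_nS_n(\theta)<\infty$ for some $\theta\in(0,1)$.*

*Both conditions remain necessary if only functions equal to $(t-1)^2$ near 1 are admitted.*

The next theorem identifies the functions $\phi$ for which the bound (4) is the only obstacle to consistency.

**Theorem 2** *Let $\phi\in\Phi$.*

*(i) If (G) holds and $m_n/n\to0$, then*

$$D_n\to0\text{ in probability}\iff\mathsf ED_n\to0\iff B_n\to0 .$$

*(ii) If (D) holds and $m_n/n\to0$, these statements are also equivalent to complete convergence and to almost sure convergence of $D_n$ to zero.*

*(iii) If (G) fails, there are fixed $P\ll Q$ and partitions into $Q$-equiprobable cells, with $m_n\to\infty$ and $m_n/n\to0$, such that $B_n\to0$ but $D_n$ does not tend to zero in probability.*

Table 1 follows from (3) by neglecting terms of total size $O(m/n)$.

| $\phi$ | Examples | Meaning of $B_n\to0$ |
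|---|---|---|
| $\phi(\infty)/\infty<\infty$ | total variation, Hellinger, $I(\boldsymbol p,\tilde{\boldsymbol p})$, $\chi^2(\boldsymbol p,\tilde{\boldsymbol p})$ | always true |
| $t\ln t-t+1$ or $(t-1)\ln t$ | $I(\tilde{\boldsymbol p},\boldsymbol p)$, $J$-divergence | $n^{-1}\sum_j\ln^+\frac1{np_j}\to0$ |
| $\phi(t)\asymp t^a$ at infinity, $a>1$ | $\chi^a$, power divergence of order $a$ | $n^{-a}\sum_jp_j^{1-a}\to0$ |

Table 1: The criterion of Theorem 2 when $m_n/n\to0$.

For $L\ge0$ define

$$R_n(L)=\max\Big\{\sum_jw_j(nr_j):\ \boldsymbol r\text{ a probability vector},\ nI(\boldsymbol r,\boldsymbol p)\le L\Big\}.$$

This is the largest error of (1) when the relative frequencies range over an information divergence ball of radius $L/n$.

**Theorem 3** *Let $\phi$ satisfy (R) and let $0<\eta<1$. There are $c,C>0$, depending only on $\phi$ and $\eta$, such that for all $2\le m\le cn$, all $\boldsymbol p$ with $B_n<\infty$ and all $L>0$,*

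$$c\,(m/n+B_n)\le\mathsf ED_n\le C\,(m/n+B_n),\tag{12}$$

$$\mathsf P\big(D_n>R_n(L)+C\,\mathsf ED_n\big)\le e^{-(1-\eta)L},\tag{13}$$

$$\mathsf P\big(D_n\ge(1-\eta)R_n(L)-C\,\mathsf ED_n\big)\ge\tfrac14\,e^{-(1+\eta)L}.\tag{14}$$

**Remark 1** The quantity $R_n(L)$ is the one suggested by the theorem of Sanov (1957). The classical bound $\mathsf P(D_n>R_n(L))\le(n+1)^me^{-L}$ says nothing unless $L>m\ln(n+1)$. In (13) there is no factor depending on $m$ or $n$.

**Corollary 1** *Let $m_n\to\infty$, $m_n/n\to0$ and $\min_jp_{nj}\ge\alpha m_n^{-\beta}$ for large $n$, where $0<\alpha\le1\le\beta$.*

*(i) If $\limsup_n m_n^\beta\ln m_n/n<\alpha$, then $D_n\to0$ in probability for every $\phi\in\Phi$.*

*(ii) Let $\phi\in\Phi$ satisfy $\phi(t)=O(t^k)$ with $k\ge1$, and let $\phi(1/t)$ grow at most polynomially. If $m_n^{1+\beta(k-1)}=o(n^k)$, then $D_n\to0$ completely and in expectation.*

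*If $\lfloor m_n/2\rfloor$ cells have probability $\alpha m_n^{-\beta}$, the condition on $m_n$ in (i) is necessary. So is the one in (ii), provided $\phi(t)\asymp t^k$ at infinity.*

**Remark 2** Both conditions on $m_n$ follow from (10). Since bounded second moments give uniform integrability, Corollary 1 contains Theorems 1 and 2 of Hobza. For uniform $\boldsymbol p_n$, condition (10) requires $m_n=o(\sqrt n)$, whereas the exact condition in (i) is $\limsup m_n\ln m_n/n<1$.

**Corollary 2** *Let $\phi$ satisfy (R) and $\phi(\infty)/\infty<\infty$, and let $0<\eta<1$. There are $c,C>0$ such that for all $2\le m\le cn$, all $\boldsymbol p$ and all $L\ge1$,*

$$\mathsf P\Big(D_n>\frac{(1+\eta)\,L\,\phi(1/L)+C(m+L)}n\Big)\le e^{-L}.\tag{15}$$

*If $\phi(0+)=\infty$, the factor $1+\eta$ cannot be replaced by a number smaller than 1, whatever $c$ and $C$ are.*

**Remark 3** For $I(\boldsymbol p,\tilde{\boldsymbol p})$ and $\chi^2(\boldsymbol p,\tilde{\boldsymbol p})$ we have $L\phi(1/L)\sim L\ln L$ and $L\phi(1/L)\sim L^2$, respectively. Thus the best constant in the deviation terms of Mourtada (2025) and Louati (2025) is asymptotically 1. Their bounds, unlike (15), have explicit constants and need no restriction on $m/n$. We follow these authors in treating separately the cells whose counts are a small fraction of their means. The extremal example, an empty cell of probability about $L/n$, is also theirs.

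In the proofs we may assume $m\le n$, so that $\mu_j\le\lambda_j\le2\mu_j$. The letters $c,C$ denote positive constants which may change from line to line. They may depend on $\phi$ and on fixed auxiliary parameters, but never on $n,m,\boldsymbol p,L$. The index $j$ is dropped when one cell is considered.

Let $T_j=(Y_j+1)/\lambda_j$, with $T_j=\infty$ if $p_j=0$. Let $G_n(\delta)$ be the event that $T_j\notin[\delta,1/\delta]$ for some $j$. The first lemma compares its probability with $S_n$. Part (a) is a union of Chernoff bounds, of the kind used by Harremoës and Vajda (2010).

**Lemma 1** *(a) Given $\theta\in(0,1)$ and $\mu_*>0$, there is a function $\rho(\delta)$, tending to 0 as $\delta\downarrow0$, such that for all small $\delta$ the condition $\min_j\mu_j\ge\mu_*$ implies $\mathsf P(G_n(\delta))\le\rho(\delta)S_n(\theta)$.*

*(b) Given $\delta\in(0,1/4]$, there are $\theta\in(0,1)$ and $c,C>0$ such that, for large $n$, the condition $\mathsf P(G_n(\delta))\le1/2$ implies*

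$$\min_j\mu_j\ge\delta/2,\qquad S_n(\theta)\le C\big(\mathsf P(G_n(\delta))+e^{-cn}\big).$$

**Proof.** (a) Put $H(t)=h(t,1)$, so that $H(0)=1$ and $H(\infty)=\infty$. Take $\delta$ so small that $2\delta\le\min(\mu_*,1/2)$, $H(2\delta)\ge(1+\theta)/2$ and $H(1/(2\delta))\ge1$.

The event $T<\delta$ requires $\mu>1/(2\delta)$ and $Y\le2\delta\mu$. The event $T>1/\delta$ requires $Y>\mu/\delta-1\ge\mu/(2\delta)$. By (6),

$$\mathsf P(T\notin[\delta,1/\delta])\le e^{-\theta\mu}\Big(e^{-(1-\theta)/(4\delta)}+e^{-\mu_*(H(1/(2\delta))-1)}\Big).$$

Summation over the cells proves (a).

(b) If $\lambda_j<\delta$, then $T_j>1/\delta$ surely. Hence $\mu_j\ge\delta/2$ for all $j$. Choose $\kappa\in(0,1/2]$ so small that

$$\theta=\frac1{1-\kappa}-\frac\delta2\ln\frac1\delta$$

belongs to $(0,1)$. Consider a cell with $p\le\kappa$. For $1\le\nu\le n$, the inequalities $\binom n\nu\ge(n/\nu)^\nu$ and $1-p\ge e^{-p/(1-p)}$ give

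$$\mathsf P(Y=\nu)\ge(\mu/\nu)^\nu e^{-\mu/(1-\kappa)}.$$

If $\mu\ge4/\delta$, take $\nu=\lceil\delta\mu\rceil-2$. Then $\delta\mu/2\le\nu<\delta\mu-1$. So $Y=\nu$ implies $T<\delta$, and it has probability at least $e^{-\theta\mu}$.

If $\delta/2\le\mu<4/\delta$, take $\nu=\lceil8/\delta^2\rceil$. Then $Y=\nu$ implies $T>1/\delta$, and it has probability at least $(\delta/(2\nu))^\nu e^{-8/\delta}$. In both cases

$$e^{-\theta\mu}\le C\big(\mathsf P(T<\delta)+\mathsf P(T>1/\delta)\big).$$

By (8), $1-\mathsf P(G_n(\delta))\le\exp\{-\sum_j\mathsf P(T_j<\delta)\}$. Since $\mathsf P(G_n(\delta))\le1/2$, this sum is at most $2\mathsf P(G_n(\delta))$. The same holds for $\sum_j\mathsf P(T_j>1/\delta)$. Finally, the cells with $p_j>\kappa$ add at most $\kappa^{-1}e^{-\theta\kappa n}$ to $S_n(\theta)$. □

**Proof of Theorem 1.** By convexity, $\phi(t)\le C|t-1|$ on $[\delta,1/\delta]$. Hence $D_n\le CV_n$ outside $G_n(\delta)$. Under (11), Lemma 1(a) and (9) give, for every $x>0$,

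$$\limsup_n\mathsf P(D_n>x)\le\rho(\delta)\limsup_nS_n(\theta).$$

The right side tends to 0 with $\delta$. If $\sum_nS_n(\theta)<\infty$, then $\min_j\mu_j\to\infty$ and $\sum_n\mathsf P(G_n(\delta))<\infty$ for small $\delta$. Complete convergence then follows from (9). This proves sufficiency in both parts.

For necessity, put $\delta_i=2^{-i-1}$, $i\ge1$, and let $\mathcal N_1,\mathcal N_2,\dots$ be disjoint nonempty finite sets of sample sizes. Let $\pi_i$ be the smallest positive $p_{nj}$ with $n\in\mathcal N_i$, and define

$$\phi(t)=(t-1)^2+\sum_{i\ge1}\frac{(2\delta_i-t)_++(t-1/(2\delta_i))_+}{\pi_i\delta_i}.\tag{16}$$

The sum is locally finite on $(0,\infty)$. Thus $\phi\in\Phi$, and $\phi(t)=(t-1)^2$ on $[1/2,2]$. Moreover $\phi(\infty)/\infty=\infty$, and $\phi\ge1/\pi_i$ outside $[\delta_i,1/\delta_i]$. Therefore $D_n\ge1$ on $G_n(\delta_i)$ whenever $n\in\mathcal N_i$.

Suppose that for every $i$ we have $\mathsf P(G_n(\delta_i))>1/2$ for infinitely many $n$. Choose distinct such values $n_i$ and put $\mathcal N_i=\{n_i\}$. Then convergence in probability fails for (16). So consistency for all functions (16) forces $\mathsf P(G_n(\delta_i))\le1/2$ for some $i$ and all large $n$. Lemma 1(b) now gives (11).

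Similarly, suppose that $\sum_n\mathsf P(G_n(\delta_i))=\infty$ for every $i$. Choose the sets so that $\sum_{n\in\mathcal N_i}\mathsf P(G_n(\delta_i))\ge1$. Then complete convergence fails for (16). Hence one of these series must converge, and Lemma 1(b) gives $\sum_nS_n(\theta)<\infty$. □

The next lemma is the basis of Theorem 2(i).

**Lemma 2** *Under (G) there are $c,C>0$ such that $\mathsf ED_n\le C(B_n+\sqrt{m/n})$ whenever $m\le cn$.*

**Proof.** Let $\theta$ be as in (G) and put $\theta'=(1+\theta)/2$. Since $h(0,1)=1$, we can choose $\delta,c\in(0,1/2)$ with $h(\delta,1-\varepsilon)\ge\theta'$ for all $\varepsilon\le c$. The cells with $T_j\in[\delta,2]$ contribute at most $CV_n$ to $D_n$. By (9) it is enough to prove, for each cell,

$$p\,\mathsf E\big[\phi(T);\,T\notin[\delta,2]\big]\le C(1/N+b).$$

On the event $T<\delta$ we have $Y\le\delta\lambda$ and $\phi(T)\le\phi(1/\lambda)\le Ce^{\theta\lambda}$. Since $\mu=(1-\varepsilon)\lambda$, this event has probability at most $e^{-\theta'\lambda}$ by (6). Its contribution is at most $C\lambda e^{-(\theta'-\theta)\lambda}/N\le C/N$.

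For the event $T>2$ put $\psi=1+\phi$. By (G) there is $K\ge1$ with $\psi(2t)\le Kt\psi(t)$ for all $t\ge1$. By induction,

$$\psi(2^it)\le K^i2^{i^2}t^i\,\psi(t),\qquad t\ge1,\quad i=0,1,\dots\tag{17}$$

Let first $\lambda\le1$ and $t=1/\lambda$. Then $\mathsf P(Y=\nu)\le t^{-\nu}/\nu!$. Apply (17) with $i(\nu)=\lceil\log_2(\nu+1)\rceil\le\nu$ to get

$$\mathsf E\psi(T)\le\psi(t)\sum_{\nu\ge0}\frac{K^{i(\nu)}2^{i(\nu)^2}}{\nu!}=C\psi(t).$$

Since $p\psi(t)\le1/N+b$, this is the required bound.

Let now $\lambda>1$. By (17) with $t=1$, we have $\psi(s)\le Ce^{s/2}$ for $s\ge1$. On the event $T>2$,

$$T/2\le1+\lambda(T-2)/2=3/2+Y/2-\lambda .$$

Also $\mathsf Ee^{Y/2}\le\exp\{\mu(\sqrt e-1)\}\le e^{2\lambda/3}$. The contribution is thus at most $C\lambda e^{-\lambda/3}/N\le C/N$. □

Theorem 3 needs three more lemmas. The first collects consequences of (R).

**Lemma 3** *Let $\phi$ satisfy (R).*

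*(a) $\phi(t)\ge c\,\ell(t,1)$ for all $t>0$. For fixed $\delta\in(0,1)$, $\phi(t)\le C\ell(t,1)$ on $[\delta,1/\delta]$, and on $[\delta,\infty)$ if $\phi(\infty)/\infty<\infty$.*

*(b) There is $k\ge1$ with $\phi(t)+\phi(1/t)\le Ct^k$ for $t\ge1$. For fixed $M\ge1$, $\phi(Mt)\le C(1+\phi(t))$ for $t\ge1$.*

*(c) For every $\eta>0$ there are $d_0,C>0$ such that $d=|s/t-1|\le d_0$ implies*

$$\phi(s)\ge(1-\eta)\phi(t)-Cd^2\,\mathbf 1\{1/2\le t\le2\}.$$

**Proof.** Near 1, part (a) is the assumption. Away from 1, convexity gives $\phi(t)\ge c|t-1|\ge c\,\ell(t,1)$. The upper bounds follow from continuity and from $\ell(t,1)/t\to1$.

As $\phi$ is continuous and positive off 1, condition (D) extends to $\phi(2t)\le C\phi(t)$ for all $t\ge2$ and $\phi(t/2)\le C\phi(t)$ for all $t\le1/2$. Iteration gives (b).

For (c), let $\phi'$ be the right derivative, so that $\phi(s)\ge\phi(t)-t|\phi'(t)|d$. By convexity, $t|\phi'(t)|\le\phi(2t)$ for $t>2$ and $t|\phi'(t)|\le2\phi(t/2)$ for $t<1/2$. Both bounds are at most $C\phi(t)$, and we take $d_0=\eta/C$.

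For $t\in[1/2,2]$, convexity and (a) give

$$|\phi'(t)|\,|t-1|/2\le\phi\big(t+(t-1)/2\big)\le C(t-1)^2 .$$

Together with $\phi'(1)=0$ and (a), this yields $t|\phi'(t)|d\le C\sqrt{\phi(t)}\,d\le\eta\phi(t)+Cd^2$. □

Next we bound the error in one cell. Put

$$a_j=1/N+\varepsilon p_j+b_j,\qquad A=\sum_ja_j=2\varepsilon+B_n .$$

**Lemma 4** *Let $\phi$ satisfy (R). Fix a cell and $y\ge0$, and put $x=h(y,\mu)$ and $t=(y+1)/\lambda$.*

*(a) For fixed $\delta\in(0,1)$, $w(y)\le C(a+x/N)$ if $\delta\le t\le1/\delta$. If $\phi(\infty)/\infty<\infty$, this holds for all $t\ge\delta$.*

*(b) For fixed $M\ge1$, $w(y)\le Ca$ if $y\le M$ and $\lambda\le M$.*

*(c) Either $w(y)\le C(a+x/N)$ or $y+\mu\le12x$.*

*(d) For fixed $\gamma>0$, $w(y)\le C(a+xe^{\gamma x}/N)$.*

**Proof.** (a) By Lemma 3(a), $w(y)\le C\ell(y+1,\lambda)/N$. Since $\lambda=\mu+mp$, subadditivity and (5) give

$$\ell(y+1,\lambda)\le\ell(y,\mu)+\ell(1,mp)\le2x+1+mp .$$

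(b) If $\lambda\le1$, then $w(y)\le p\,\phi((M+1)/\lambda)\le C(1/N+b)$ by Lemma 3(b). Otherwise $t\in[1/M,M+1]$ and $p\le M/N$, so $w(y)\le C/N$.

(c) If $t>4$ and $y\le M$, then $\lambda\le M$. By (a) with $\delta=1/4$ and (b) with $M=1$, only two cases remain: $t<1/4$, and $t>4$ with $y>1$. In the first, $y<\mu/2$. In the second, $y>2\mu$. In both, (5) gives $x\ge\max(y,\mu)/8$, and so $y+\mu\le\frac32\max(y,\mu)\le12x$.

(d) Take $M=\max(1,k/\gamma)$, with $k$ from Lemma 3(b). By (a) and (b), we need only consider $t<1/4$, and $t>4$ with $y>M$. In both cases the proof of (c) gives $\lambda\le24x$.

If $t<1/4$, then $\lambda>4$ and

$$w(y)\le\lambda\phi(1/\lambda)/N\le Cx^{k+1}/N\le Cxe^{\gamma x}/N .$$

In the other case, the inequality $x\ge y\ln(y/(e\mu))$ gives $t\le2y/\mu\le2e^{1+x/M}$. Hence $w(y)\le C\lambda t^k/N\le Cxe^{\gamma x}/N$. □

The last lemma removes the factor $(n+1)^m$ mentioned in Remark 1.

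**Lemma 5** *Let $0<\eta\le1/4$ and $L>0$. Put $u=\eta^2L/m$ and $J_1=\{j:ue^{\eta\xi_j}\ge1\}$. With probability at least $1-e^{-(1-\eta)L}$,*

$$\sum_{j\in J_1}\xi_j\le\frac L{1-2\eta}\qquad\text{and}\qquad\sum_{j\notin J_1}e^{\eta\xi_j}\le\frac{2m}{\eta^2}.\tag{18}$$

**Proof.** Expanding the product and using (7), we get

$$\mathsf E\prod_j\big(1+ue^{(1-\eta)\xi_j}\big)\le\sum_{J\subset\{1,\dots,m\}}(u/\eta)^{|J|}=(1+u/\eta)^m\le e^{\eta L}.$$

By the Markov inequality, $\sum_j\ln(1+ue^{(1-\eta)\xi_j})\le L$ with the stated probability. All terms of this sum are positive. For $j\in J_1$ the $j$-th term is at least $(1-2\eta)\xi_j$. For $j\notin J_1$ it is at least $\ln(1+ue^{\eta\xi_j})\ge ue^{\eta\xi_j}/2$. This gives (18). □

**Proof of Theorem 3.** *The mean.* Lemma 4(d) with $\gamma=1/4$ gives $w_j(Y_j)\le C(a_j+e^{\xi_j/2}/N)$. By (7), $\mathsf ED_n\le CA$.

For the lower bound, consider a cell with $p\le1/2$ and put $Z=Y+1-\lambda$. By Lemma 3(a) and the Schwarz inequality,

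$$N\,\mathsf Ew(Y)\ge c\,\mathsf E\ell(Y+1,\lambda)\ge c\,\frac{(\mathsf E|Z|)^2}{1+2\lambda}.$$

If $\lambda\le1/2$, then $Z\ge1/2$. Otherwise $\sigma^2=\operatorname{Var}Y\ge\lambda/4\ge1/8$, and $\mathsf E(Y-\mu)^4\le3\sigma^4+\sigma^2\le11\sigma^4$. The Hölder inequality then gives $2\mathsf E|Z|\ge\mathsf E|Y-\mu|\ge\sigma/\sqrt{11}$.

In both cases $\mathsf Ew(Y)\ge c/N$. At least $m-1$ cells have $p_j\le1/2$, so $\mathsf ED_n\ge cm/n$. With (4) this proves (12), and it shows that $A\le C\,\mathsf ED_n$.

*The upper tail bound.* Let $\eta\le1/4$ and $L_1=L/(1-2\eta)$. We show that (18) implies

$$D_n\le R_n\big((1+\eta)L_1\big)+CA.\tag{19}$$

If $u\ge1$, then $J_1$ contains all cells. Hence $nI(\boldsymbol Y/n,\boldsymbol p)\le L_1$ and $D_n\le R_n(L_1)$.

Let $u<1$, so that $L_1\le2m/\eta^2$. By Lemma 4(d) with $\gamma=\eta/2$, we have $w_j(Y_j)\le C(a_j+e^{\eta\xi_j}/N)$. So by (18) the cells outside $J_1$ contribute at most $CA$. Put

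$$J=\{j\in J_1:Y_j+\mu_j\le12\xi_j\}.$$

By Lemma 4(c), the cells of $J_1\setminus J$ contribute at most $C(A+L_1/N)\le CA$.

It remains to treat $J$. Let $s=\sum_{j\in J}Y_j$ and $v=\sum_{j\in J}\mu_j$. If $m\le cn$ with $c$ small, then $s+v\le12L_1\le n/2$. Define a probability vector by

$$r_j=Y_j/n\quad(j\in J),\qquad r_j=p_j\,\frac{n-s}{n-v}\quad(j\notin J).$$

By (5), again for small $c$,

$$nI(\boldsymbol r,\boldsymbol p)=\sum_{j\in J}\xi_j+h(n-s,n-v)\le L_1+288L_1^2/n\le(1+\eta)L_1 .$$

Thus $\sum_{j\in J}w_j(Y_j)\le R_n((1+\eta)L_1)$, which proves (19). Writing $L$ in place of $(1+\eta)L_1$, we obtain from Lemma 5

$$\mathsf P\big(D_n>R_n(L)+CA\big)\le\exp\Big\{-\frac{(1-\eta)(1-2\eta)}{1+\eta}L\Big\}.$$

As $\eta$ is arbitrarily small, (13) follows.

*The lower tail bound.* We use a change of measure. Let $\eta\le1/4$, let $\boldsymbol r$ attain $R_n(L)$, and put $y_j=nr_j$. Take $d_0$ from Lemma 3(c), and choose constants in the following order:

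- $K\ge1$ with $\sqrt2/(\eta\sqrt{K+1})\le d_0/2$;
- $K'\ge K+1$ such that $h(0,\mu)\le(1+\eta)h(y,\mu)$ whenever $y\le K$ and $\mu\ge K'$;
- $c$ with $Kc\le\min(d_0/4,\eta/2)$.

The second choice is possible because $h(y,\mu)=\mu h(y/\mu,1)$ and $h(0,1)=1$.

Let $J=\{j:y_j\le K,\ \mu_j\ge K'\}$ and $\rho=\sum_{j\in J}r_j\le Km/n$. Put $r'_j=0$ on $J$ and $r'_j=r_j/(1-\rho)$ off $J$. Direct calculation gives

$$n(1-\rho)I(\boldsymbol r',\boldsymbol p)+h\big(n(1-\rho),n\big)=\sum_{j\in J}h(0,\mu_j)+\sum_{j\notin J}h(y_j,\mu_j)\le(1+\eta)L .$$

Hence $nI(\boldsymbol r',\boldsymbol p)\le(1+\eta)^2L$.

Let $\mathsf P'$ refer to sampling from $\boldsymbol r'$, with the functions $w_j$ unchanged. We claim that for every $j$ the event

$$E_j=\big\{w_j(Y_j)\ge(1-\eta)w_j(y_j)-Ca_j\big\}$$

satisfies $\mathsf P'(E_j)\ge1-\eta^2$. There are three cases.

If $j\in J$, then $Y_j=0$ and $y_j+1\le\lambda_j$, so $w_j(Y_j)\ge w_j(y_j)$.

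If $y_j\le K$ and $\mu_j<K'$, then $w_j(y_j)\le Ca_j$ by Lemma 4(b), and $E_j$ is sure.

If $y_j>K$, the Chebyshev inequality gives $|Y_j-nr'_j|\le\sqrt{2y_j}/\eta$ with $\mathsf P'$-probability at least $1-\eta^2$. On this event

$$d=\frac{|Y_j-y_j|}{y_j+1}\le2\rho+\frac{\sqrt2}{\eta\sqrt{y_j+1}}\le d_0 .$$

Apply Lemma 3(c) with $t=(y_j+1)/\lambda_j$ and $s=T_j$. The term $Cd^2$ occurs only if $t\ge1/2$, and then $p_j\le2(y_j+1)/N$. As $\rho^2\le2K\varepsilon$, in that case $p_jd^2\le8\rho^2p_j+8/(\eta^2N)\le Ca_j$. This proves the claim.

By the Markov inequality, $\sum_jw_j(y_j)\mathbf 1(E_j^c)\le\eta R_n(L)$ with $\mathsf P'$-probability at least $1-\eta$. So the event

$$E=\{D_n\ge(1-\eta)^2R_n(L)-CA\}$$

has $\mathsf P'(E)\ge1-\eta$. Monotonicity of the information divergence, applied to the partition $\{E,E^c\}$, gives

$$\mathsf P'(E)\ln\frac1{\mathsf P(E)}\le nI(\boldsymbol r',\boldsymbol p)+\ln2 .$$

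Therefore $\mathsf P(E)\ge\frac14\exp\{-(1+\eta)^2L/(1-\eta)\}$. As $\eta$ is arbitrarily small, (14) follows. □

**Proof of Theorem 2.** (i) Convergence in expectation implies convergence in probability, which implies $B_n\to0$ by (4). Lemma 2 gives the remaining implication.

(ii) We must show that $B_n\to0$ implies complete convergence. Put

$$\phi_1(t)=\big(\phi(t)-\phi(1/2)-\phi(2)\big)_++\ell(t,1).$$

This convex function equals $\ell(t,1)$ on $[1/2,2]$. Elsewhere it is comparable to $\phi(t)+\ell(t,1)$. Hence it satisfies (R), and $\phi(t)\le C(\phi_1(t)+|t-1|)$. The sum (3) for $\phi_1$ is at most $B_n+m/N$. By (9) we may therefore assume that $\phi$ itself satisfies (R).

Take $\eta=1/2$ and $L=4\ln n$ in Theorem 3. For large $n$ we get $D_n\le R_n(L)+CA$ with probability at least $1-n^{-2}$. Lemma 4(d) with $\gamma=1/8$ gives

$$R_n(L)\le C\big(A+Le^{L/8}/N\big)\le C\big(A+n^{-1/2}\ln n\big).$$

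Since $A\to0$, the convergence is complete.

Part (iii) is proved in the Appendix. □

**Proof of Corollary 1.** (i) For some $\theta<1$ and all large $n$ we have $\min_j\mu_j\ge\theta^{-1}\ln m$. Thus $S_n(\theta)\le1$ and (11) holds.

In the stated example, $S_n(\theta)\ge\lfloor m/2\rfloor\exp(-\theta\alpha nm^{-\beta})$. Boundedness of this quantity forces $\limsup m^\beta\ln m/n\le\theta\alpha$.

(ii) For some $l>0$, the function $\phi$ is at most a constant multiple of

$$|t-1|+(t^k-1)_++(t^{-l}-1)_+ .$$

This majorant belongs to $\Phi$ and satisfies (D). Its sum (3) is at most $2mN^{-k}(\alpha m^{-\beta})^{1-k}$, which tends to 0. So Theorem 2 applies.

Conversely, if $\phi(t)\ge ct^k$ for large $t$, then $p_j\lambda_j^{-k}\le C(b_j+1/N)$ for every cell. In the example this gives $m^{1+\beta(k-1)}n^{-k}\le C(B_n+m/n)$, and necessity follows from (4). □

**Proof of Corollary 2.** Here $B_n\le Cm/n$. Fix a small $\zeta>0$, and put $L_1=L/(1-\zeta)$ and $L_2=L/(1-\zeta)^2$. By Theorem 3, $D_n\le R_n(L_1)+Cm/n$ with probability at least $1-e^{-L}$.

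Since $h(y,\mu)=\lambda h(y/\lambda,1-\varepsilon)$, we can choose $\delta$ and $c$ so small that $(y+1)/\lambda<\delta$ implies $h(y,\mu)\ge(1-\zeta)\lambda$. Let $\boldsymbol r$ attain $R_n(L_1)$. The cells with $(nr_j+1)/\lambda_j<\delta$ then satisfy $\sum\lambda_j\le L_2$, so they contribute at most $L_2\phi(1/L_2)/N$. By Lemma 4(a), the other cells contribute at most $C(m+L)/n$.

For small $\zeta$, Lemma 3(c) with $t=1/L_2$ and $s=1/L$ gives $L_2\phi(1/L_2)\le(1+\eta)L\phi(1/L)+CL$. This proves (15).

For optimality take $m=2$ and $p_1=(L-1)/n$ with $L>2$ fixed, and let $n\to\infty$. The first cell is empty with probability tending to $e^{1-L}>e^{-L}$. On this event

$$nD_n\ge(L-1)\,\phi\big(1/(L-1)\big)-o(1).$$

By Lemma 3(c), the main term is $(1-o(1))L\phi(1/L)$ as $L\to\infty$. If $\phi(0+)=\infty$, then $C(2+L)=o(L\phi(1/L))$. So no factor smaller than 1 is possible. □

## Appendix

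Here we prove Theorem 2(iii). The idea is to use many cells of equal probability, so that a rare count occurs in a predictable fraction of them.

**Lemma 6** *Let $\phi\in\Phi$ violate (G), and let $0<\tau\le1/4$. There are $\lambda>0$, $0<\pi\le\min(\tau,\tau^2\lambda)$ and $\nu\in\{0,1\}$ such that, with $\mu=(1-\tau)\lambda$,*

$$\pi e^{-\mu}\mu^\nu\,\phi\Big(\frac{\nu+1}\lambda\Big)\ge\frac12,\tag{20}$$

*and either $\lambda>1$ or $\pi\phi(1/\lambda)\le\tau$.*

**Proof.** If the first part of (G) fails, then $e^{-(1-\tau)\lambda}\phi(1/\lambda)$ is unbounded as $\lambda\to\infty$. Take $\nu=0$, $\pi=\tau$ and a suitable $\lambda\ge1/\tau$.

If the second part fails, then $\phi$ does not vanish identically on $[1,\infty)$. Hence $\phi(t)\ge ct$ for large $t$. Moreover $t\phi(t)/\phi(2t)\to0$ along some sequence $t\to\infty$. Take $\nu=1$, $\lambda=1/t$ and $\pi=t/\phi(2t)$.

Along the sequence, $\pi\phi(t)\to0$, and so $\pi t\to0$. The left side of (20) equals $(1-\tau)e^{-\mu}$, which tends to $1-\tau\ge3/4$. All requirements are thus met far enough along the sequence. □

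**Proof of Theorem 2(iii).** Fix $\tau$ and take $\lambda,\pi,\nu$ from Lemma 6. For large $n$ put

$$m=\lceil\tau n/(1-\tau)\rceil,\qquad K=\lfloor\pi N/\lambda\rfloor .$$

Then $K\le\tau^2N\le\tau m$. Give $K$ cells the probability $\lambda/N$ each, and divide the remaining mass equally among the other cells. For large $n$ the latter have $Np_j\ge N(1-\tau)/m>1$. Hence $B_n\le\tau$.

Let $M$ be the number of cells, among the first $K$, with $Y_j=\nu$. As $n\to\infty$, the Poisson limit gives $\mathsf EM/K\to e^{-\mu}\mu^\nu$. Changing one observation changes $M$ by at most 2, and $K$ is of order $n$. By the bounded differences inequality, $M/K\to e^{-\mu}\mu^\nu$ in probability. Since

$$D_n\ge\frac{M\lambda}N\,\phi\Big(\frac{\nu+1}\lambda\Big),$$

inequality (20) gives $\mathsf P(D_n\ge1/4)\to1$.

Apply this with $\tau=4^{-i}$, $i\ge1$. Choose increasing sample sizes $n_i$ so large that the corresponding values $m^{(i)},K^{(i)},\lambda^{(i)},N^{(i)}$ satisfy $K^{(i)}\ge1$ and

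$$i\le m^{(i)}\le2\cdot4^{-i}n_i,\qquad B_{n_i}\le4^{-i},\qquad\mathsf P(D_{n_i}\ge1/4)\ge1/2 .$$

It remains to obtain these vectors from one distribution. Let $Q$ be Lebesgue measure on $(0,1)$. Take adjacent intervals $U_1,U_2,\dots$, starting at 0, of lengths $K^{(i)}/m^{(i)}\le4^{-i}$, and let $U_0$ be the remaining interval. Let $P$ have constant density on each of these intervals, with

$$P(U_i)=K^{(i)}\lambda^{(i)}/N^{(i)}\le4^{-i},\qquad i\ge1 .$$

For $n=n_i$, cut $U_i$ into $K^{(i)}$ equal cells. Cut every other interval into $m^{(i)}-K^{(i)}$ equal pieces, and let the $j$-th remaining cell be the union of the $j$-th pieces. All cells then have $Q$-measure $1/m^{(i)}$, and their $P$-measures are those prescribed above.

For every other $n$, cut all the intervals into $m_n=\lfloor\sqrt n\rfloor+1$ equal pieces and form the cells in the same way. Then $\boldsymbol p_n$ is uniform and $B_n=0$.

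Thus $m_n\to\infty$, $m_n/n\to0$ and $B_n\to0$, while $D_n$ does not tend to zero in probability. □

## References

Agrawal, R. (2020) *Finite-sample concentration of the multinomial in relative entropy*, IEEE Trans. Inform. Theory 66; arXiv:1904.02291.

Barron, A. R. (1988) *The convergence in information of probability density estimators*, IEEE Int. Symp. Inform. Theory, Kobe.

Barron, A. R., Györfi, L. and van der Meulen, E. C. (1992) *Distribution estimation consistent in total variation and in two types of information divergence*, IEEE Trans. Inform. Theory 38, pp. 1437–1454.

Berlinet, A., Vajda, I. and van der Meulen, E. C. (1998) *About the asymptotic accuracy of Barron density estimates*, IEEE Trans. Inform. Theory 44, pp. 999–1009.

Györfi, L., Liese, F., Vajda, I. and van der Meulen, E. C. (1998) *Distribution estimates consistent in χ²-divergence*, Statistics 32, pp. 31–57.

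Harremoës, P. and Vajda, I. (2010) *On Bahadur efficiency of power divergence statistics*, arXiv:1002.1493.

Hobza, T. *On the consistency in divergence for a class of nonparametric distribution estimates*, Institute of Information Theory and Automation, Prague.

Joag-Dev, K. and Proschan, F. (1983) *Negative association of random variables with applications*, Ann. Statist. 11, pp. 286–295.

Kamath, S., Orlitsky, A., Pichapati, D. and Suresh, A. T. (2015) *On learning distributions from their samples*, Proc. 28th Conference on Learning Theory, pp. 1066–1100.

Louati, S. (2025) *Estimation of discrete distributions with high probability under χ²-divergence*, arXiv:2510.25400.

Mallows, C. L. (1968) *An inequality involving multinomial probabilities*, Biometrika 55, pp. 422–424.

McDiarmid, C. (1989) *On the method of bounded differences*, Surveys in Combinatorics, Cambridge University Press, pp. 148–188.

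Mirakhmedov, S. M. (2020) *The probabilities of large deviations for a certain class of statistics associated with multinomial distribution*, ESAIM Probab. Stat. 24, pp. 581–606.

Mourtada, J. (2025) *Estimation of discrete distributions in relative entropy, and the deviations of the missing mass*, arXiv:2504.21787.

Sanov, I. N. (1957) *On the probability of large deviations of random variables*, Mat. Sbornik 42, pp. 11–44.

Shang, Z. (2026) *Instance-specific sharp convergence rate of the add-λ estimator via feature space decomposition*, arXiv:2611.01828.
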